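# An exact double descent curve for deep parameterized quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-trained parameterized quantum circuits (PQCs) have been observed to generalize worst when the number of parameters $p$ equals the number of samples $N$ times the number of outputs $K$. The existing theorem on this effect concerns a bound on the risk, is limited to $K=1$ and Gaussian inputs, and rests on seven assumptions. We compute the risk itself. For random data re-uploading circuits with centered and rescaled outputs, we prove that gradient flow converges whenever $p/(NK)\to\gamma\neq1$, and that its expected risk tends to an explicit function with a pole at $\gamma=1$. The result holds for every $K$ and for non-Gaussian data, with slightly more than $\log\log N$ qubits. It assumes nothing about the spectrum of the Jacobian or about the trained circuit. The formula shows when the second descent improves on every underparameterized model. We also give a lower bound peaking at $p=NK$ for arbitrary architectures with full-rank Jacobian.

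---

How the test error of a *parameterized quantum circuit* (PQC) depends on its size is a basic question in quantum machine learning. In numerical experiments on data re-uploading circuits [1, 2], the error rises sharply as the circuit becomes just large enough to fit the training set, and falls again afterwards.

In classical learning this shape is called *double descent* [3]. For linear regression with independent feature coordinates, the limiting risk is known at convergence [4, 5] and along gradient flow [6]. For scalar outputs, a peak is forced for every non-degenerate feature map [7, 8].

Most quantum results concern a linear readout trained on fixed quantum features [9–12]. Among them, Kamisoyama, Nagano and Terashi [10] give a risk formula for kernel regression with a positive ridge. Gaussian process limits are known for random circuits [13] and for wide trained circuits [14], but they do not describe the regime $p\asymp N$. The closest work is that of Kempkes *et al.* [1], which builds on Ref. [15]. Its main theorem states that a lower bound on the risk is maximal at $p=N$, for one output and Gaussian inputs, and a companion theorem treats an upper bound. Six of the main theorem's seven assumptions concern the trained circuit. The location $p=NK$ for several outputs is left as a conjecture.

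In this work we determine the limit of the true risk for an explicit ensemble of deep re-uploading circuits, for all $K$. All the spectral properties we need are proved from the definition of the circuit. In exchange, we fix the ensemble and work at a large, polynomial output scale.

## Preliminaries

We use $n$ qubits and write $D=2^n$. An input $x$ enters through a unitary $E(x)$, which is the same in each of $L$ layers:

$$
U(x,\vartheta)=W_{L+1}\,e^{-i\vartheta_LH_L/2}E(x)W_L\cdots e^{-i\vartheta_1H_1/2}E(x)W_1,\qquad H_l=V_lPV_l^\dagger. \tag{1}
$$

Here $P$ is the Pauli-$Z$ operator on the first qubit. The gates $W_l,V_l$ are independent Haar unitaries, drawn once and then fixed. Equivalently, the circuit alternates data uploads and single-qubit rotations, with an independent Haar gate in every gap.

Let $F(x,\vartheta)\in\mathbb R^K$ collect the expectation values of $K$ distinct non-identity Pauli strings $O_k$ in the state $U(x,\vartheta)|0\rangle$. The model is

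$$
f_\vartheta(x)=c\,\big(F(x,\vartheta)-F(x,0)\big). \tag{2}
$$

The difference is itself an expectation value, up to a factor of two. To realize it, let an ancilla in $|+\rangle$ control all rotations and measure its Pauli-$Z$ operator together with $O_k$. A large factor $c$ is also used in the experiments of Ref. [1]. Centering and rescaling is the lazy training device of Ref. [16].

For an i.i.d. training set $S=\{(x_i,y_i)\}_{i=1}^N$, the expected and empirical risks are

$$
\mathcal L(\vartheta)=\tfrac12\,\mathbb E_{x,y}|f_\vartheta(x)-y|^2,\qquad \hat{\mathcal L}_S(\vartheta)=\frac1{2N}\sum_{i=1}^N|f_\vartheta(x_i)-y_i|^2 .
$$

We measure angles in the units $w=c\vartheta/\beta$, where $\beta^2=2(D^2-1)/D$. The first $p\le L$ angles are trained and the rest stay at zero. Training is the gradient flow

$$
\dot w_l=-K^{-1}\,\partial\hat{\mathcal L}_S/\partial w_l\quad(l\le p),\qquad w(0)=0. \tag{3}
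$$

Labels have the form $y=\xi+f_{\vartheta^*}(x)$. The pair $(x,\xi)$ is independent of the gates, but $\xi$ may depend on $x$ in any way. Thus $\vartheta^*=0$ describes an arbitrary task, while $\vartheta^*\ne0$ adds a component generated by a teacher circuit. The task enters the result through three numbers:

$$
\mathbb E|\xi|^2\to\sigma^2,\qquad K\sum_{l\le p}(w_l^*)^2\to r_{\rm in}^2,\qquad K\sum_{l>p}(w^*_l)^2\to r_{\rm out}^2. \tag{4}
$$

We put $\tau^2=\sigma^2+r_{\rm out}^2$.

## Double descent of the expected risk

Our only condition on the inputs is that two independent inputs rarely have nearly equal encodings (Assumption 2 in Appendix C). For angle encoding, it suffices that five coordinates have a bounded joint density modulo $2\pi$.

**Theorem 1 (Exact double descent curve, informal).** *Let $p/(NK)\to\gamma\ne1$, $L=O(N)$, $\log\log N\ll n=O(\log N)$ and $c\gg N2^n$. With probability tending to one, gradient flow converges to a local minimum $\hat\vartheta_S$. In probability,*

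$$
\mathcal L(\hat\vartheta_S)\longrightarrow \mathcal R(\gamma)=\frac12
\begin{cases}
\dfrac{\tau^2}{1-\gamma}, & \gamma<1,\\[3mm]
\dfrac{\gamma\,\tau^2}{\gamma-1}+r_{\rm in}^2\Big(1-\dfrac1\gamma\Big), & \gamma>1.
\end{cases} \tag{5}
$$

Theorem C.1 is the precise statement, and Appendix D contains its proof. It also gives the risk at every finite training time $t$, including at $\gamma=1$, where the limit grows like $\sqrt t$.

The theorem further shows that the smallest non-zero Hessian eigenvalue at $\hat\vartheta_S$ tends to $K(1-\sqrt\gamma)^2$. This eigenvalue drives the bounds of Ref. [1]. There its behavior is inferred from weak convergence of a spectral distribution, which alone does not exclude outliers. Our proof excludes them.

The function (5) is the one known for independent Gaussian features [4, 5]. The new statement is that the circuit obeys it. The Jacobian has order $N^2$ entries, but for $n=o(\log N)$ it is determined by only $N^{1+o(1)}$ real numbers. Its entries are therefore strongly dependent. We handle the dependence between layers by a matrix martingale argument over dyadic time scales. We then expose $D/2$ independent signs inside each generator $H_l$, which lets us apply the matrix concentration theory of Refs. [17, 18].

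The existence of a peak at $p=NK$ does not depend on the ensemble.

**Theorem 2 (A peak in every architecture, informal).** *Take any PQC whose sample Jacobian at initialization has full rank almost surely, with outputs centered and rescaled as in (2). Suppose that $\operatorname{Cov}(y\,|\,x)\succeq\sigma_0^2\mathbb I$. As $c\to\infty$, the mean excess risk of the trained circuit is at least*

$$
\frac{\sigma_0^2}{2}\cdot\frac{K\min(p,NK)}{|p-NK|+K}.
$$

This is a block version of the scalar bounds of Holzmüller [7] and Mourtada [8]. Appendix E proves it by their method.

## When the second descent helps

Ref. [1] asks when overparameterization gives an overall improvement. Equation (5) answers this for the circuits (1).

First take a task that is independent of the circuit, and vary the depth $L=p$. Then

$$
\mathcal R(\gamma)=\frac{\sigma^2}{2}\cdot\frac{\max(1,\gamma)}{|1-\gamma|}.
$$

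For $\sigma>0$ this increases strictly up to the threshold and decreases strictly beyond it. Yet it always exceeds $\sigma^2/2$, the risk of predicting zero, even when the labels are noiseless. A clean second descent is therefore not evidence that anything has been learned. This agrees with the finding of Ref. [19] that deep encodings predict no better than chance.

The outcome changes when the task is matched to the circuit. Let $L=2NK$, $\sigma=0$ and $K|w^*|^2=1$. Spread one third of this weight evenly over the first $NK/10$ layers, and the rest evenly over the other layers. As more angles are trained, $\mathcal R$ falls from $1/2$ to $10/27$ at $\gamma=1/10$. It then increases to infinity at $\gamma=1$, and comes down to $1/4$ at $\gamma=2$. Both descents occur, and the second ends below the first.

## Discussion

For the ensemble (1), the expected risk has a pole at $p=NK$ for every output dimension, whenever $\tau>0$. This is the location conjectured in Ref. [1], established here for the risk rather than for a bound on it.

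Our hypotheses are different from those of Ref. [1], so we do not cover every circuit to which its conditional theorem might apply. In particular, Theorem 1 does not cover its eight-qubit hardware-efficient experiments with uncentered outputs. We treat exact expectation values and continuous-time training. At $\gamma=1$, Theorem C.1 covers each fixed training time but not the end point of the flow. The exact curve at a fixed number of qubits, and at moderate output scales, remains open.

---

# Supplementary Material

## Appendix A: Framework

Limits are taken as $N\to\infty$ with $K$ fixed. The circuit size, the encoding and the data distribution may depend on $N$. We use the following conventions.

- $\tilde O$ hides fixed powers of $\log N$.
- A deterministic sequence is *negligible*, written $\tilde o(1)$, if it tends to zero after multiplication by any fixed power of $\log N$. We write $\tilde o(N)=N\tilde o(1)$.
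- An event holds *with high probability* (w.h.p.) if its probability tends to one.
- It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$.

Let $\mathfrak h$ be the space of traceless Hermitian $D\times D$ matrices, with $\langle X,X'\rangle=\operatorname{Tr}XX'$. For $0\le l\le L$ put $U_l(x)=E(x)W_l\cdots E(x)W_1$, $\psi_l=U_l|0\rangle$ and $\rho_l=|\psi_l\rangle\langle\psi_l|$. Define

$$
O_{l,k}(x)=U_l\,U(x,0)^\dagger O_kU(x,0)\,U_l^\dagger,\qquad G_{l,k}(x)=-\tfrac{i}{\sqrt2}[\rho_l,O_{l,k}]=U_lG_{0,k}U_l^\dagger .
$$

The matrices $G_{l,k}\in\mathfrak h$ have rank at most two and do not involve the generators. Differentiating (2) at zero with respect to $w$ gives the $L\times K$ Jacobian

$$
J_{lk}(x)=\sqrt{(D^2-1)/D}\;\langle H_l,G_{l,k}(x)\rangle. \tag{A1}
$$

For two such matrices, built from $(\psi,O)$ and $(\psi',O')$, expanding the commutators gives

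$$
\langle G,G'\rangle=\operatorname{Re}\big(\langle\psi|OO'|\psi'\rangle\langle\psi'|\psi\rangle-\langle\psi|O|\psi'\rangle\langle\psi'|O'|\psi\rangle\big). \tag{A2}
$$

In particular $\|G\|_{\rm HS}\le1$.

Conjugation acts irreducibly on $\mathfrak h$. For fixed $X,X'\in\mathfrak h$, unitaries $E,E'$ and a Haar unitary $W$, Schur's lemma therefore gives

$$
\mathbb E\langle H_l,X\rangle\langle H_l,X'\rangle=\frac{D\,\langle X,X'\rangle}{D^2-1},\qquad
\mathbb E\langle EWXW^\dagger E^\dagger,E'WX'W^\dagger E'^\dagger\rangle=\kappa\,\langle X,X'\rangle. \tag{A3}
$$

Here $\kappa=(|\operatorname{Tr}E^\dagger E'|^2-1)/(D^2-1)$, which is unchanged when $E,E'$ are replaced by their adjoints.

For inputs $x_1,\dots,x_M$, the *sample Jacobian* is $Z=[J(x_1),\dots,J(x_M)]\in\mathbb R^{L\times MK}$. We write $Z_{\mathcal I}$ for its rows indexed by $\mathcal I\subseteq[L]$. Let $\Gamma_l$ be the Gram matrix of the $MK$ matrices $G_{l,k}(x_i)$. By (A1) and (A3), $\Gamma_l$ is the covariance of row $l$, given the inputs and the $W$'s.

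We use three known tools.

**Lemma A.1 (Concentration on the unitary group [20, Cor. 17]).** *Let $g$ be a real function of independent Haar unitaries in $U(D)$. Suppose it is $\lambda$-Lipschitz for the $\ell^2$-sum of the Hilbert–Schmidt metrics. Then $\mathbb P(|g-\mathbb Eg|\ge t)\le2e^{-c_0Dt^2/\lambda^2}$ for a universal $c_0>0$.*

Thus $\operatorname{Var}g=O(\lambda^2/D)$, and $|g-\mathbb Eg|\le\lambda D^{-1/2}\log N$ w.o.p.

**Lemma A.2 (Adapted matrix Chernoff bound, after [21]).** *Let $X_r$ be a finite adapted sequence of $d\times d$ matrices with $0\preceq X_r\preceq R\,\mathbb I$. Let $\bar X_r$ be the conditional mean of $X_r$ given the past. For $0<\eta\le1$, with probability at least $1-2de^{-t}$,*

$$
\Big\|\sum_r(X_r-\bar X_r)\Big\|\le\eta\Big\|\sum_r\bar X_r\Big\|+\frac{Rt}{\eta}.
$$

*Proof.* For $\theta=\pm\eta/R$ we have $e^{\theta X_r}\preceq\mathbb I+(\theta+\theta^2R)X_r$. Hence the logarithm of its conditional mean is at most $(\theta+\theta^2R)\bar X_r$. By Lieb's concavity theorem, as in Ref. [21], the process $\operatorname{Tr}\exp\sum_{r'\le r}[\theta X_{r'}-(\theta+\theta^2R)\bar X_{r'}]$ is a supermartingale started at $d$. Apply Markov's inequality for each sign of $\theta$. ∎

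**Lemma A.3 (Comparison with the free model [17, 18]).** *Let $X=A_0+\sum_{i\ge1}\varepsilon_iA_i$, with real symmetric $d\times d$ matrices $A_i$ and independent uniform signs $\varepsilon_i$. Let $X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, where $(s_i)$ is a free semicircular family. Write $\mathbb E_{\rm free}$ for the trace on the second factor, and put*

$$
\varsigma^2=\Big\|\sum_{i\ge1}A_i^2\Big\|,\qquad v^2=\sup_{\|T\|_{\rm HS}\le1}\sum_{i\ge1}|\operatorname{Tr}A_iT|^2 .
$$

*There is a universal constant $C$ such that the following hold.*

*(a) With probability at least $1-2de^{-t}$, the distance from each eigenvalue of $X$ to the spectrum of $X_{\rm free}$ is at most*

$$
C\big[(v\varsigma)^{1/2}\log^{3/4}d+vt^{1/2}+v^{1/3}\varsigma^{2/3}t^{2/3}+vt\big].
$$

*(b) For $\operatorname{Im}z\ge1$,*

$$
\|\mathbb E(z-X)^{-1}-\mathbb E_{\rm free}(z-X_{\rm free})^{-1}\|\le C(v\varsigma^2+v^3\log d+v^2\varsigma^2).
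$$

Part (a) is the sharp matrix concentration theorem in Section 2.3 of Ref. [18]. Part (b) combines the resolvent universality theorem in its Section 2.2 with Theorem 2.8 of Ref. [17]. We have used that the parameters $\sigma_*$ and $R=\max_{i\ge1}\|A_i\|$ of those papers are at most $v$.

## Appendix B: Local minima reached by gradient flow

The following lemma is a form of the lazy training argument of Ref. [16]. We include a proof that covers both sides of the threshold.

**Lemma B.1 (Linearization).** *Let $\Phi:\mathbb R^p\to\mathbb R^m$ be smooth, with $\Phi(0)=0$ and $\Phi'(0)=Y^\intercal$. Suppose that $\Phi'$ is $\eta$-Lipschitz in operator norm, with $\eta\le1$, and that $\|Y\|,|b|\le B$. Let $w(t)$ be the gradient flow of $\mathcal E=\frac12|\Phi-b|^2$ from zero, and put $\phi_t(\lambda)=(1-e^{-t\lambda})/\lambda$.*

*(a) For each $t$, we have $w(t)=\phi_t(YY^\intercal)Yb+O_{B,t}(\eta)$.*

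*(b) Suppose the least of the $\min(p,m)$ singular values of $Y$ satisfies $s_{\min}(Y)\ge s>0$. If $\eta$ is small in terms of $B$ and $s$, the flow converges to a local minimum*

$$
w(\infty)=(Y^\intercal)^+b+O_{B,s}(\eta).
$$

*The smallest non-zero eigenvalue of $\nabla^2\mathcal E$ there is $s_{\min}(Y)^2+O_{B,s}(\eta)$. If $p\ge m$, then $\mathcal E(w(\infty))=0$.*

*Proof.* On any fixed ball about zero,

$$
\nabla\mathcal E=Y(Y^\intercal w-b)+O(\eta),\qquad\nabla^2\mathcal E=YY^\intercal+O(\eta).
$$

Since $\int_0^t|\dot w|^2\le\mathcal E(0)$, we have $|w(t)|\le B\sqrt t$. Duhamel's formula now gives (a).

For (b), put $w^\circ=(Y^\intercal)^+b$, so that $|w^\circ|\le B/s$.

Suppose $p<m$. In the ball of radius $2B/s+1$ we have $\frac{d}{dt}|w-w^\circ|\le-s^2|w-w^\circ|+O(\eta)$. For small $\eta$ the flow stays inside this ball, and $\limsup_t|w-w^\circ|=O(\eta)$. In the ball $\nabla^2\mathcal E\succeq s^2/2$. The gradient therefore decays exponentially, and the flow converges to a strict local minimum. The Hessian estimate was displayed above.

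Suppose $p\ge m$. For small $\eta$, the singular values of $\Phi'$ lie in $[s/2,B+1]$ on the ball of radius $4B(B+1)/s^2+1$. There the residual $u=\Phi(w)-b$ obeys $|u(t)|\le Be^{-s^2t/4}$. The path has length at most $4B(B+1)/s^2$, so it stays in the ball and converges to a zero of $\mathcal E$. Moreover,

$$
w(\infty)=-Y\int_0^\infty u\,dt+O(\eta),\qquad Y^\intercal w(\infty)=b+O(\eta).
$$

These two relations give $w(\infty)=w^\circ+O(\eta)$. At a zero of $\mathcal E$ the Hessian equals $\Phi'^\intercal\Phi'$, which proves the remaining claim. ∎

## Appendix C: The double descent curve of PQCs

**Assumption 1 (Scaling).** We have $p/(NK)\to\gamma\in(0,\infty)$ and $p\le L=O(N)$. The number of qubits satisfies $n/\log\log N\to\infty$ and $n=O(\log N)$. The output scale satisfies $c/(ND)\to\infty$.

Thus $D$ is at most polynomial in $N$, and every negative power of $D$ is negligible.

**Assumption 2 (Spread of the encoded inputs).** Let $\chi(x,x')=1-|\operatorname{Tr}E(x)^\dagger E(x')|^2/D^2$. For some fixed $a>2$ and independent inputs $x,x'$, we have $\sup_N\mathbb E\,\chi(x,x')^{-a}<\infty$.

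As an example, let $E(x)$ rotate qubit $j$ by the angle $x_j$ for $j\le d$, where $5\le d\le n$. Let $\Delta\in[-\pi,\pi]^5$ consist of the first five coordinates of $x-x'$, modulo $2\pi$. Then

$$
\chi=1-\prod_{j\le d}\cos^2\frac{x_j-x_j'}2\ge\frac{|\Delta|^2}{5\pi^2}.
$$

If these five coordinates of $x$ have a uniformly bounded joint density modulo $2\pi$, so does $\Delta$. Assumption 2 then holds with $a=9/4$. This includes standard Gaussian inputs and the uniform inputs in the regression task of Ref. [1].

**Assumption 3 (Labels).** We have $y=\xi+f_{\vartheta^*}(x)$ with deterministic $\vartheta^*$. The pairs $(x_i,\xi_i)$ are i.i.d. and independent of the gates. The limits (4) exist and are finite, and $\sup_N\mathbb E|\xi|^4<\infty$.

Let $\mu_\gamma$ be the Marčenko–Pastur law. It has mass $(1-1/\gamma)_+$ at zero and density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\gamma\lambda)$ on $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\sqrt\gamma)^2$.

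**Theorem C.1 (Exact double descent curve).** *Consider the model (1)–(3) under Assumptions 1–3. The following limits hold in probability over the gates and the training set.*

*(i) For every $\gamma$ and every fixed $t\ge0$,*

$$
\mathcal L(\vartheta(t))\to\mathcal R(\gamma,t)=\frac{\tau^2}2+\frac12\int\Big[r_{\rm in}^2e^{-2t\lambda}+\gamma\tau^2\,\frac{(1-e^{-t\lambda})^2}{\lambda}\Big]d\mu_\gamma(\lambda).
$$

*If $\tau>0$, then $\mathcal R(1,t)\sim(2-\sqrt2)\,\tau^2\sqrt{t/\pi}$ as $t\to\infty$.*

*(ii) If $\gamma\neq1$, then w.h.p. the flow converges to a local minimum $\hat\vartheta_S$, which fits the training set exactly when $\gamma>1$. Its risk tends to the value $\mathcal R(\gamma)$ in (5). The smallest non-zero eigenvalue of the Hessian of $\hat{\mathcal L}_S$ at $\hat\vartheta_S$, in the variables $w_1,\dots,w_p$, tends to $K(1-\sqrt\gamma)^2$.*

*Proof sketch.* The row covariances $\Gamma_l$ can be far from the identity. We show that each is small on the scale $N$ and that their average is nearly the identity (Lemmas D.1 and D.2). We then write the Jacobian as a series in independent signs (Lemma D.3). This yields its extreme singular values and its spectral measure in any given direction (Lemma D.4). An auxiliary sample transfers these facts to the data distribution (Lemma D.5). Lemma B.1 then gives the risk.

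## Appendix D: Proof of Theorem C.1

Assumptions 1–3 are in force throughout. The sample size $M$ is either $N$ or $\lceil N\log^3N\rceil$, and $\mathcal I\subseteq[L]$ is deterministic.

Let $\kappa_{ij}$ be the constant in (A3) for $E(x_i)$ and $E(x_j)$. Since $1-\kappa_{ij}\ge\chi(x_i,x_j)$ and $\kappa_{ij}\ge-1/3$, we have $1-|\kappa_{ij}|\ge\frac23\chi(x_i,x_j)$. Hence $\kappa_{ij}^{2h}\le C_ah^{-a}\chi(x_i,x_j)^{-a}$ for all $h\ge1$. By Markov's inequality, $\sum_{i\ne j}\chi(x_i,x_j)^{-a}\le M^2\log N$ w.h.p. On this event,

$$
q_h:=\Big(\sum_{i\ne j}\kappa_{ij}^{2h}\Big)^{1/2}\le\tilde O(N)\,h^{-a/2}\qquad\text{for all }h\ge1. \tag{D1}
$$

In Lemmas D.1–D.3 we condition on inputs in this event. All estimates are uniform over such inputs.

Let $\mathfrak F_l$ be the $\sigma$-field generated by $W_1,\dots,W_l$, taken to be trivial for $l\le0$. The matrix $\Gamma_l$ is not $\mathfrak F_l$-measurable, because the observables are pulled back through all later gates. We therefore write it as a compression of a larger matrix that is. Consider the real subspace

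$$
\mathcal T=\big\{(|0\rangle\langle\zeta|+|\zeta\rangle\langle0|)/\sqrt2:\ \zeta\perp|0\rangle\big\}\subset\mathfrak h ,
$$

which contains every $G_{0,k}(x)$. Define a positive semidefinite operator $\Pi_l$ on $\mathcal T^M$ by the quadratic form

$$
(X_1,\dots,X_M)\mapsto\Big\|\sum_iU_l(x_i)X_iU_l(x_i)^\dagger\Big\|_{\rm HS}^2 .
$$

Let $\mathcal G:\mathbb R^{MK}\to\mathcal T^M$ send the basis vector $(i,k)$ to $G_{0,k}(x_i)$, placed in slot $i$. Then

$$
\Gamma_l=\mathcal G^\intercal\Pi_l\,\mathcal G .
$$

The diagonal blocks of $\Pi_l$ are identities, and all its blocks have norm at most one. In particular $\|\Pi_l\|\le M$ and $\operatorname{Tr}\Gamma_l=\operatorname{Tr}\mathcal G^\intercal\mathcal G$. By (A3), $\mathbb E[(\Pi_l)_{ij}|\mathfrak F_{l-1}]=\kappa_{ij}(\Pi_{l-1})_{ij}$. The norm of a block matrix is at most the Euclidean norm of the array of its block norms. Therefore

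$$
\big\|\mathbb E[\Pi_l|\mathfrak F_{l-h}]-\mathbb I\big\|\le q_{\min(h,l)}\le q_h+q_l\qquad(h,l\ge1). \tag{D2}
$$

Put $\Lambda=\min(D,N)$ and $\ell=\lceil\Lambda^{1/8}\rceil$. Negative powers of $\Lambda$ are negligible. Since $a>2$, (D1) gives $\sum_{l\ge\ell}q_l=\tilde o(N)$.

**Lemma D.1 (Single layers).**

*(a) W.o.p., $\|\mathcal G^\intercal\mathcal G-\mathbb I\|=\tilde o(1)$.*

*(b) There is a negligible $\delta$ such that, w.o.p., $\|\Pi_l\|\le\delta N$ for all $\ell\le l\le L$.*

*(c) W.h.p., $\sum_{l<\ell}\|\Gamma_l\|=\tilde o(N)$.*

*Proof.* (a) The matrix $\mathcal G^\intercal\mathcal G$ is block diagonal. By (A2), block $i$ has entries $\operatorname{Re}\langle O_kO_{k'}\rangle-\langle O_k\rangle\langle O_{k'}\rangle$, evaluated in the state $U(x_i,0)|0\rangle$. The expectation value of a non-identity Pauli string is a centered, 2-Lipschitz function of $W_{L+1}$. Apply Lemma A.1 and a union bound.

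(b) Let $X_i\in\mathcal T$ correspond to $\zeta_i$, so that $\|X_i\|_{\rm HS}=|\zeta_i|$. Let $\Psi$ and $\Xi$ have columns $\psi_l(x_i)$ and $U_l(x_i)\zeta_i$. The sum defining $\Pi_l$ equals $(\Psi\Xi^\dagger+\Xi\Psi^\dagger)/\sqrt2$. Hence

$$
\|\Pi_l\|\le2\|\Psi\|^2\le2(M/D+g),\qquad g=\Big\|\sum_i\big(\rho_l(x_i)-\mathbb I/D\big)\Big\|_{\rm HS}.
$$

Condition on $\mathfrak F_{l-\ell}$. By (A3) and Cauchy–Schwarz,

$$
\mathbb E[g^2|\mathfrak F_{l-\ell}]\le M+\sum_{i\neq j}|\kappa_{ij}|^\ell\le M+Mq_\ell .
$$

As a function of the remaining $\ell$ gates, $g$ is $2M\sqrt\ell$-Lipschitz. By Lemma A.1, w.o.p.,

$$
g\le\sqrt{M+Mq_\ell}+2M\sqrt{\ell/D}\,\log N=\tilde o(N).
$$

A union bound over $l$ proves (b).

(c) In the first layers the states have not yet mixed, so we use the observables instead. Let $h=\lceil\Lambda^{1/2}\rceil$. For large $N$ we have $\ell+h\le L$. Fix $l<\ell$ and condition on all gates except $W_{l+1},\dots,W_{l+h+1}$.

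Consider an entry of $\Gamma_l$ belonging to the inputs $x_i,x_j$, with the notation of (A2). Its modulus is at most $|\langle\psi|OO'|\psi'\rangle|+|\langle\psi|O|\psi'\rangle|$, and $\psi,\psi'$ are fixed by the conditioning. We have the recursion

$$
O_{l,k}=W_{l+1}^\dagger E^\dagger O_{l+1,k}EW_{l+1}.
$$

Averaging over $W_{l+1}$ thus sends $\langle\psi|O|\psi'\rangle$ to zero and $\langle\psi|OO'|\psi'\rangle$ to $\langle\psi|\psi'\rangle\operatorname{Tr}(OO')/D$. By (A3), averaging over each further gate replaces this trace by $\kappa_{ij}$ times the corresponding trace one layer later. The conditional mean of $\langle\psi|OO'|\psi'\rangle$ therefore has modulus at most $|\kappa_{ij}|^h$.

Both matrix elements are $4\sqrt{h+1}$-Lipschitz in the free gates, so their variances are $O(h/D)$. Summing over entries gives

$$
\mathbb E\|\Gamma_l\|_{\rm HS}^2=O\big(M+q_h^2+M^2h/D\big)=\tilde O(N^2\Lambda^{-1/2}).
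$$

Hence $\mathbb E\sum_{l<\ell}\|\Gamma_l\|=\tilde O(N\Lambda^{-1/8})$, and Markov's inequality proves (c). ∎

Nearby inputs decorrelate slowly, so the layers have no short common mixing time. We treat all time scales in turn, in the spirit of the dyadic arguments for scalar sums in Ref. [22].

**Lemma D.2 (Sums over layers).** *W.h.p., $\big\|\sum_{l\in\mathcal I}\Gamma_l-|\mathcal I|\,\mathbb I\big\|=\tilde o(N)$.*

*Proof.* By Lemma D.1(c), and since $\ell=\tilde o(N)$, we may assume $\mathcal I\subseteq[\ell,L]$. By Lemma D.1(a), it suffices to prove the claim with $\Pi_l$ in place of $\Gamma_l$.

Put $\bar\Pi_l=\Pi_l\mathbf 1\{\|\Pi_l\|\le\delta N\}$. Define $\pi_{-1}(l)=l$ and $\pi_j(l)=2^j(\lfloor l/2^j\rfloor-1)$ for $j\ge0$. These times decrease with $j$, and $l-\pi_j(l)\ge2^j$ for $j\ge0$. Let

$$
T_j=\sum_{l\in\mathcal I}\mathbb E[\bar\Pi_l|\mathfrak F_{\pi_j(l)}].
$$

By Lemma D.1(b), $T_{-1}=\sum_{l\in\mathcal I}\Pi_l$ w.o.p.

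*The last scale.* Fix $\omega\in(2/a,1)$ and choose $j_*$ with $2^{j_*}\asymp N^\omega$. Then $q_{2^{j_*}}$ is negligible by (D1). Removing the truncation changes $T_{j_*}$ by a matrix of expected norm at most $LM\max_{l\ge\ell}\mathbb P(\bar\Pi_l\ne\Pi_l)=o(1)$. So (D2) gives, w.h.p.,

$$
\big\|T_{j_*}-|\mathcal I|\,\mathbb I\big\|\le1+Lq_{2^{j_*}}+\sum_{l\ge\ell}q_l=\tilde o(N). \tag{D3}
$$

*From one scale to the next.* For $0\le j\le j_*$, write $T_{j-1}=\sum_rB_r$, where

$$
B_r=\sum_{l\in\mathcal I:\ \lfloor l/2^j\rfloor=r}\mathbb E[\bar\Pi_l|\mathfrak F_{\pi_{j-1}(l)}]\succeq0 .
$$

Each $B_r$ is $\mathfrak F_{2^j(r+1)}$-measurable, and $T_j=\sum_r\mathbb E[B_r|\mathfrak F_{2^j(r-1)}]$.

If $2^j\le\delta^{-1/2}$, the truncation gives $\|B_r\|\le\sqrt\delta N$. Otherwise we use $\bar\Pi_l\preceq\Pi_l$, (D2) and (D1):

$$
\|B_r\|\le2^j(1+q_{2^{j-1}})+\sum_{l\ge\ell}q_l\le O(N^\omega)+\tilde O(N)\,\delta^{(a-2)/4}+\tilde o(N).
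$$

Hence there is one negligible $\delta'$ with $\|B_r\|\le\delta'N$ for all $j$ and $r$.

Apply Lemma A.2 to the even and to the odd values of $r$ separately, with $\eta=\sqrt{\delta'}$ and $t=\log^2N$. The dimension $M(2D-2)$ is polynomial in $N$. So, w.o.p. and for all $j\le j_*$,

$$
\|T_{j-1}-T_j\|\le\sqrt{\delta'}\,\big(\|T_j\|+2N\log^2N\big).
$$

There are $O(\log N)$ scales, and $\|T_{j_*}\|=O(N)$ by (D3). Downward induction gives $\|T_{-1}-T_{j_*}\|=O(\sqrt{\delta'}N\log^3N)=\tilde o(N)$. Together with (D3), this proves the lemma. ∎

The rows of $Z$ are independent given the $W$'s, but each row is too large to serve as one summand in a universality theorem. We split each row into small pieces.

For $\alpha\in\{0,1\}^{n-1}$ let $Q_\alpha=|0\alpha\rangle\langle0\alpha|-|1\alpha\rangle\langle1\alpha|$. Every signed sum of all the $Q_\alpha$ is unitarily equivalent to $P$. Without changing the law of the circuit, we may therefore take

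$$
H_l=\sum_\alpha\varepsilon_{l\alpha}V_lQ_\alpha V_l^\dagger
$$

with new independent uniform signs $\varepsilon_{l\alpha}$. Row $l$ of $Z$ becomes $\sum_\alpha\varepsilon_{l\alpha}z_{l\alpha}^\intercal$, where

$$
(z_{l\alpha})_{ik}=\sqrt{(D^2-1)/D}\;\langle V_lQ_\alpha V_l^\dagger,G_{l,k}(x_i)\rangle .
$$

Its covariance over the signs is $\tilde\Gamma_l=\sum_\alpha z_{l\alpha}z_{l\alpha}^\intercal$. The mean of $\tilde\Gamma_l$ over $V_l$ is $\Gamma_l$.

**Lemma D.3 (Covariances over the signs).** *W.h.p., each of the following is $\tilde o(N)$:*

$$
\max_l\|\tilde\Gamma_l\|,\qquad\max_l|\operatorname{Tr}\tilde\Gamma_l-MK|,\qquad\Big\|\sum_{l\in\mathcal I}\tilde\Gamma_l-|\mathcal I|\,\mathbb I\Big\| .
$$

*Proof.* Lemmas D.1 and D.2 give the three bounds with $\Gamma_l$ in place of $\tilde\Gamma_l$. Condition on $W$'s for which they hold.

Let $X=\sum_{j\le4}\lambda_j|u_j\rangle\langle u_j|$ be the spectral decomposition of a Hermitian matrix of rank at most four with $\|X\|_{\rm HS}\le2$. Consider

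$$
g(V)=D\sum_\alpha\langle VQ_\alpha V^\dagger,X\rangle^2=D\sum_\alpha\Big[\sum_j\lambda_j\big(|\langle0\alpha|V^\dagger|u_j\rangle|^2-|\langle1\alpha|V^\dagger|u_j\rangle|^2\big)\Big]^2 .
$$

Define $\bar g$ by capping each squared modulus at $D^{-1}\log^2N$. A given coordinate of a uniform unit vector exceeds this cap with probability at most $e^{-(\log^2N)/2}$. Hence $g=\bar g$ w.o.p. Both functions are polynomially bounded, so their means differ by less than any power of $N$.

After capping, the vector of square brackets has norm $O(D^{-1/2}\log^2N)$ and is $O(D^{-1/2}\log N)$-Lipschitz in $V$. Thus $\bar g$ is $O(\log^3N)$-Lipschitz. Lemma A.1 gives $g-\mathbb Eg=\tilde O(D^{-1/2})$ w.o.p.

Apply this to $X=G_{l,k}(x_i)\pm G_{l,k'}(x_j)$ and polarize. W.o.p., every entry of every $\tilde\Gamma_l-\Gamma_l$ is $\tilde O(D^{-1/2})$. The norm and the trace of this difference are then $\tilde O(MD^{-1/2})=\tilde o(N)$. This proves the first two bounds.

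For the third, the $\tilde\Gamma_l$ are conditionally independent, have means $\Gamma_l$, and are polynomially bounded. We have just shown that $\|\tilde\Gamma_l\|\le\delta''N$ w.o.p. for some negligible $\delta''$. Truncation at this level changes the means by less than any power of $N$. Apply Lemma A.2 with $\eta=\sqrt{\delta''}$ and $t=\log^2N$. ∎

**Lemma D.4 (Spectrum of the sample Jacobian).** *Let $Y=Z_{\mathcal I}/\sqrt{MK}$ and suppose $|\mathcal I|/(MK)\to\gamma'\in[0,\infty)$.*

*(a) W.h.p., all $\min(|\mathcal I|,MK)$ singular values of $Y$ lie within $o(1)$ of $\big[\,|1-\sqrt{\gamma'}|,\ 1+\sqrt{\gamma'}\,\big]$.*

*(b) Let $\gamma'>0$. Let $u,u'$ be vectors whose norms are bounded in probability. They may depend on all the randomness except the signs $\varepsilon_{l\alpha}$ with $l\in\mathcal I$. For every continuous $\phi$, up to errors $o_{\mathbb P}(1)$,*

$$
\begin{aligned}
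u^\intercal\phi(YY^\intercal)u&=|u|^2\int\phi\,d\mu_{\gamma'},\\
u^\intercal\phi(YY^\intercal)Yu'&=0,\\
u'^\intercal Y^\intercal\phi(YY^\intercal)Yu'&=\gamma'|u'|^2\int\lambda\,\phi(\lambda)\,d\mu_{\gamma'}(\lambda).
\end{aligned}
$$

*Proof.* Condition on everything except the signs with $l\in\mathcal I$, and work on the event of Lemma D.3. Then $Y=\sum\varepsilon_{l\alpha}Y_{l\alpha}$ with $Y_{l\alpha}=e_lz_{l\alpha}^\intercal/\sqrt{MK}$. In operator norm,

$$
\sum Y_{l\alpha}Y_{l\alpha}^\intercal=\mathbb I+o(1),\qquad\sum Y_{l\alpha}^\intercal Y_{l\alpha}=\gamma'\mathbb I+o(1). \tag{D4}
$$

We use Lemma A.3 with

$$
A_{l\alpha}=\begin{pmatrix}0&Y_{l\alpha}\\Y_{l\alpha}^\intercal&0\end{pmatrix}.
$$

Here $\varsigma=O(1)$ by (D4). Different layers occupy different rows, so $v^2\le2\max_l\|\tilde\Gamma_l\|/(MK)$, which is negligible. With $t=\log^2N$, all error terms in Lemma A.3 tend to zero.

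(a) Suppose $|\mathcal I|\ge MK$. The other case follows from the same argument applied to $Y^\intercal$.

As in Ref. [23], realize each semicircular element on the full Fock space as the sum of a creation operator and its adjoint. This splits $Y_{\rm free}=\sum Y_{l\alpha}\otimes s_{l\alpha}$ as $Y_++Y_-$, with

$$
Y_+^*Y_+=\sum Y_{l\alpha}^\intercal Y_{l\alpha}\otimes1,\qquad Y_-Y_-^*=\sum Y_{l\alpha}Y_{l\alpha}^\intercal\otimes1 .
$$

By (D4) and the triangle inequality, the spectrum of $Y_{\rm free}^*Y_{\rm free}$ lies within $o(1)$ of $[(\sqrt{\gamma'}-1)^2,(\sqrt{\gamma'}+1)^2]$.

Take $A_0=\operatorname{diag}(\mathbb I,-\mathbb I)$. By a Schur complement, a real number $z\neq1$ is in the spectrum of $X$ exactly when $z^2-1$ is in that of $Y^\intercal Y$. The same holds for the free operators. If $\lambda$ is any eigenvalue of $Y^\intercal Y$, then $-\sqrt{1+\lambda}$ is an eigenvalue of $X$. By Lemma A.3(a), it lies within $o(1)$ of a negative point of the spectrum of $X_{\rm free}$. This proves (a).

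(b) Take $A_0=0$, and put $m_k=\mathbb E_{\rm free}X_{\rm free}^k$ and $\mathcal S(T)=\sum A_{l\alpha}TA_{l\alpha}$. The expansion in non-crossing pairings gives $m_0=\mathbb I$, $m_1=0$ and

$$
m_k=\sum_{j=0}^{k-2}\mathcal S(m_j)\,m_{k-2-j}.
$$

By (D4) and induction, $m_k=\operatorname{diag}(g_k\mathbb I,g_k'\mathbb I)+o(1)$. The generating series $g=\sum_k g_kz^{-k-1}$ and $g'=\sum_k g'_kz^{-k-1}$ satisfy

$$
zg=1+gg',\qquad zg'=1+\gamma'gg'.
$$

These are the Marčenko–Pastur equations. Thus the odd coefficients vanish, $g_{2k}=\int\lambda^kd\mu_{\gamma'}$, and $g'_{2k}=\gamma'g_{2k}$ for $k\ge1$. Let $\nu,\nu'$ be the compactly supported symmetric probability measures with moments $g_k,g'_k$.

Put $\mathbf u=(u,u')$. By scaling we may assume $|\mathbf u|\le1$. Since $\|X_{\rm free}\|\le2\varsigma$, the free resolvent is given by its moment series for large $|z|$. For every fixed $z$ with sufficiently large imaginary part, Lemma A.3(b) therefore gives

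$$
\mathbb E\,\mathbf u^\intercal(z-X)^{-1}\mathbf u=|u|^2g(z)+|u'|^2g'(z)+o(1).
$$

This quadratic form concentrates. Put $\zeta=(z-X)^{-1}\mathbf u$, so that $|\zeta|\le1$. By the resolvent identity applied twice, flipping the sign $\varepsilon_{l\alpha}$ changes the form by at most $2|\zeta^\intercal A_{l\alpha}\zeta|+4|A_{l\alpha}\zeta|^2$. Moreover,

$$
\sum|\zeta^\intercal A_{l\alpha}\zeta|^2\le v^2,\qquad\sum|A_{l\alpha}\zeta|^4\le v^2\varsigma^2 .
$$

By the Efron–Stein inequality, the variance tends to zero.

By (a), the spectrum of $X$ lies w.h.p. in a fixed compact interval. The functions $s\mapsto(z-s)^{-1}$, for the $z$ above, span a dense subspace of the continuous functions on it. Hence, for every continuous $\Theta$,

$$
\mathbf u^\intercal\Theta(X)\mathbf u=|u|^2\int\Theta\,d\nu+|u'|^2\int\Theta\,d\nu'+o_{\mathbb P}(1).
$$

The three claims follow by taking $\Theta(s)=\phi(s^2)$ with $u'=0$, then $\Theta(s)=s\phi(s^2)$, and finally $\Theta(s)=s^2\phi(s^2)$ with $u=0$. ∎

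**Lemma D.5 (Gradients under the data distribution).** *Let $C_f=\mathbb E_x[J(x)J(x)^\intercal]$. In probability over the gates,*

$$
\|C_f-K\mathbb I\|\to0,\qquad\big|\mathbb E_{x,\xi}[J(x)\xi]\big|\to0 .
$$

*Proof.* Draw an auxiliary sample of size $M=\lceil N\log^3N\rceil$. Let $Z$ be its Jacobian and $\boldsymbol\xi\in\mathbb R^{MK}$ its stacked vectors $\xi_i$. Lemma D.4(a) with $\mathcal I=[L]$ and $\gamma'=0$ gives $\|ZZ^\intercal/M-K\mathbb I\|\to0$ in probability.

Let $u$ be a unit vector, depending only on the gates, with $|u^\intercal C_fu-K|=\|C_f-K\mathbb I\|$. Given the gates, $u^\intercal ZZ^\intercal u/M$ is an average of $M$ independent copies of $|J(x)^\intercal u|^2$, whose mean is $u^\intercal C_fu$.

In the representation $H_l=V_lPV_l^\dagger$, the entry (A1) is a centered, $2\sqrt D$-Lipschitz function of $V_l$, bounded by $\sqrt{2D}$. Thus $|J_{lk}(x)|\le\log N$ w.o.p., uniformly in $x$. Splitting according to this event and using Markov's inequality,

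$$
\mathbb E_x|J(x)^\intercal u|^4\le KL\log^2N\cdot u^\intercal C_fu+o_{\mathbb P}(1).
$$

Since $L\log^2N/M\to0$, Chebyshev's inequality gives

$$
|u^\intercal C_fu-K|=o_{\mathbb P}(1)\big(1+\sqrt{u^\intercal C_fu}\big).
$$

This implies the first claim.

For the second, the mean of $|Z\boldsymbol\xi/M|^2$ over the signs is $\boldsymbol\xi^\intercal\big(\sum_l\tilde\Gamma_l\big)\boldsymbol\xi/M^2$. By Lemma D.3, this is $O_{\mathbb P}(N/M)$. By (A3), the mean of $J_{lk}(x)^2$ over the gates is at most one, so

$$
\mathbb E\big|Z\boldsymbol\xi/M-\mathbb E_{x,\xi}[J\xi]\big|^2\le KL\,\mathbb E|\xi|^2/M\to0 .
$$

The triangle inequality finishes the proof. ∎

**Proof of Theorem C.1.** *Step 1: the risk near initialization.* Each derivative in $\vartheta$ inserts a commutator with an operator of norm $1/2$. All second partial derivatives of $F_k$ are therefore bounded by one. In the variable $w$, the Hessian of each output has norm at most

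$$
\eta=\beta^2L/c\le2DL/c\to0 .
$$

Hence $f_\vartheta(x)=J(x)^\intercal w+O(\eta|w|^2)$ uniformly in $x$, for the student and for the teacher. Lemma D.5 now gives, uniformly for $w$ in any fixed ball,

$$
2\mathcal L=\sigma^2+K|w-w^*|^2+o_{\mathbb P}(1). \tag{D5}
$$

*Step 2: the training problem.* Let $m=NK$. Let $Z$ be the Jacobian of the training inputs, and put $Y=Z_{[p]}/\sqrt m$. Split $w^*=(w^*_{\rm in},w^*_{\rm out})$ after coordinate $p$. Let $\Phi(w)$ and $b$ be the stacked training outputs and labels, each divided by $\sqrt m$. Then $\hat{\mathcal L}_S=\frac K2|\Phi-b|^2$, the derivative $\Phi'$ is $\eta$-Lipschitz, and (3) is the flow of Lemma B.1. Moreover,

$$
b=Y^\intercal w^*_{\rm in}+e+O(\eta),\qquad e=\big(\boldsymbol\xi+Z^\intercal(0,w^*_{\rm out})\big)/\sqrt m .
$$

The fourth moment bound gives $|\boldsymbol\xi|^2/N\to\sigma^2$ in probability. Passing to subsequences, we may assume that $L/m$ converges. Apply Lemma D.4(b) with $\mathcal I=[L]$, $u=(0,w^*_{\rm out})$ and $u'=\boldsymbol\xi/\sqrt m$. Its first identity with $\phi(\lambda)=\lambda$ and its second with $\phi=1$ give

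$$
K|e|^2\to\sigma^2+r_{\rm out}^2=\tau^2 .
$$

The vector $e$ does not depend on the signs in the first $p$ layers.

*Step 3: finite times.* W.h.p., $\|Y\|$ and $|b|$ are bounded by a constant. Lemma B.1(a) gives, for the trained coordinates,

$$
w(t)-w^*_{\rm in}=-e^{-tYY^\intercal}w^*_{\rm in}+\phi_t(YY^\intercal)Ye+o_{\mathbb P}(1). \tag{D6}
$$

Apply Lemma D.4(b) with $\mathcal I=[p]$, $u=w^*_{\rm in}$ and $u'=e$. The cross term vanishes, and

$$
K|w(t)-w^*_{\rm in}|^2\to r_{\rm in}^2\int e^{-2t\lambda}d\mu_\gamma+\gamma\tau^2\int\lambda\,\phi_t(\lambda)^2d\mu_\gamma .
$$

The untrained coordinates contribute $r_{\rm out}^2$ to (D5). This proves the formula in (i).

The density of $\mu_1$ is at most $1/(\pi\sqrt\lambda)$ and is asymptotic to it at zero. The growth of $\mathcal R(1,t)$ follows by substituting $s=t\lambda$, dominated convergence, and

$$
\int_0^\infty(1-e^{-s})^2s^{-3/2}\,ds=2\sqrt\pi\,(2-\sqrt2).
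$$

*Step 4: the end point.* Let $\gamma\ne1$. By Lemma D.4(a), $s_{\min}(Y)\ge|1-\sqrt\gamma|-o(1)$ w.h.p. The matching upper bound follows from the first identity in Lemma D.4(b), with a fixed unit vector and a bump function near $\lambda_-$. Lemma B.1(b) now gives convergence to a local minimum, exact fitting for $\gamma>1$, and the Hessian limit.

It also gives (D6) at $t=\infty$, with $e^{-t\lambda}$ replaced by $\mathbf 1\{\lambda=0\}$ and $\phi_t$ by $\lambda^{-1}\mathbf 1\{\lambda>0\}$. W.h.p., $YY^\intercal$ has no eigenvalue in $(0,\lambda_-/2)$. We may therefore modify both functions on this interval to make them continuous, and argue as in Step 3. We obtain

$$
2\mathcal L(\hat\vartheta_S)\to\tau^2+r_{\rm in}^2\,\mu_\gamma(\{0\})+\gamma\tau^2\int_{\lambda>0}\frac{d\mu_\gamma(\lambda)}{\lambda}.
$$

Finally, $\mu_\gamma(\{0\})=(1-1/\gamma)_+$ and $\gamma\int_{\lambda>0}\lambda^{-1}d\mu_\gamma=\min(1,\gamma)/|1-\gamma|$. Substitution yields (5). ∎

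## Appendix E: Lower bound for arbitrary architectures

Here $N$, $p$ and $K$ are fixed. Let $F(x,\vartheta)\in\mathbb R^K$ be smooth in $\vartheta\in\mathbb R^p$, with first and second derivatives bounded uniformly in $x$ and $\vartheta$. This holds for every PQC whose trainable gates have fixed Hermitian generators.

Fix an initialization $\vartheta_0$ and put $f_\vartheta=c\,(F(\cdot,\vartheta)-F(\cdot,\vartheta_0))$. In this appendix, $J(x)\in\mathbb R^{p\times K}$ is the Jacobian of $F$ at $\vartheta_0$. The matrices $Z$ and $C_f$ are formed from it as before. Let $\mathcal L_{\rm Bayes}$ be the risk of the predictor $\mathbb E[y\,|\,x]$.

**Theorem E.1 (A peak in every architecture).** *Fix a data distribution with $\mathbb E|y|^2<\infty$ and $\operatorname{Cov}(y\,|\,x)\succeq\sigma_0^2\mathbb I$. Suppose that $Z$ has rank $\min(p,NK)$ almost surely. Then, almost surely, gradient flow from $\vartheta_0$ converges to a local minimum for all large $c$, and its risk has a limit $\mathcal L_\infty$ as $c\to\infty$. This limit satisfies*

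$$
\mathbb E_S\,\mathcal L_\infty-\mathcal L_{\rm Bayes}\ge\frac{\sigma_0^2}2\cdot\frac{K\min(p,NK)}{|p-NK|+K}.
$$

*Proof.* Use Lemma B.1(b) in the variable $w=c(\vartheta-\vartheta_0)$, for which $\eta=O(1/c)$. The trained predictor converges uniformly to $J(x)^\intercal(Z^\intercal)^+\mathbf y$, where $\mathbf y$ stacks the labels. Its variance given the training inputs yields

$$
2\,(\mathbb E_S\mathcal L_\infty-\mathcal L_{\rm Bayes})\ge\sigma_0^2\,\mathcal V,\qquad\mathcal V=\mathbb E\|C_f^{1/2}(Z^\intercal)^+\|_{\rm HS}^2 .
$$

Suppose $p\le NK$. Let $J$ be the Jacobian of a fresh input, and put $\Theta=J^\intercal(ZZ^\intercal+JJ^\intercal)^{-1}J$. The Woodbury identity gives

$$
\mathcal V=\mathbb E\operatorname{Tr}J^\intercal(ZZ^\intercal)^{-1}J=\mathbb E\operatorname{Tr}\Theta(\mathbb I-\Theta)^{-1}.
$$

Exchangeability of the $N+1$ inputs gives $\mathbb E\operatorname{Tr}\Theta=p/(N+1)$. Apply Jensen's inequality for $s\mapsto s/(1-s)$ to the $K$ eigenvalues of $\Theta$. This gives $\mathcal V\ge Kp/(NK+K-p)$.

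Suppose $p>NK$. The columns of $Z$ lie in the range of $C_f$ almost surely. Put $\tilde Z=(C_f^+)^{1/2}Z$, with blocks $\tilde J_i$. The matrix $C_f^{1/2}(Z^\intercal)^+$ is a right inverse of $\tilde Z^\intercal$. The pseudoinverse has the least Hilbert–Schmidt norm among right inverses, so $\mathcal V\ge\mathbb E\operatorname{Tr}(\tilde Z^\intercal\tilde Z)^{-1}$.

The $i$-th diagonal block of this inverse is $(\tilde J_i^\intercal P_i\tilde J_i)^{-1}$, where $P_i$ projects onto the orthogonal complement of the other $(N-1)K$ columns. The matrix $P_i$ is independent of $\tilde J_i$, and $\mathbb E\tilde J_i\tilde J_i^\intercal\preceq\mathbb I$. Therefore

$$
\mathbb E\operatorname{Tr}\tilde J_i^\intercal P_i\tilde J_i\le p-NK+K .
$$

A positive definite $K\times K$ matrix $T$ satisfies $\operatorname{Tr}T^{-1}\ge K^2/\operatorname{Tr}T$. Jensen's inequality and summation over $i$ give $\mathcal V\ge NK^2/(p-NK+K)$. ∎
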